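# The Query Complexity of the Schrödinger–Föllmer Drift for Log-Sobolev Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Schrödinger–Föllmer sampler avoids the mixing time of a Markov chain, but it must estimate a drift. We study the cost of this estimation for targets on $\mathbb R^p$ that have a $\kappa$-smooth potential and log-Sobolev constant one. Such targets can be sampled with about $\kappa p$ evaluations of the potential and its gradient. We prove that estimating their drift to a fixed integrated squared error takes $\kappa^{(1/4+o(1))p}$ evaluations in the worst case, as $p\to\infty$ and $\log\kappa/\log p\to\infty$. A two-stage estimator attains this exponent. For a small fixed error per coordinate, we prove that polynomially many evaluations suffice if and only if $\kappa$ stays bounded. The lower bounds are unconditional and apply to every estimator, even one that knows the normalizing constant and can draw exact samples from the target.

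**KEY WORDS:** Langevin algorithm, Log-Sobolev inequality, Query complexity, Schrödinger bridge, Unnormalized distribution.

## 1 Introduction

Let $\mu\propto e^{-V}$ be a distribution on $\mathbb R^p$ that is available through evaluations of $V$ and $\nabla V$. Langevin algorithms sample from $\mu$ by running an ergodic process for a long time. Their cost is polynomial when $V$ is smooth and $\mu$ has a moderate log-Sobolev constant (Vempala and Wibisono, 2019; Chen et al., 2022).

Huang et al. (2021) proposed the Schrödinger–Föllmer sampler (SFS) as an alternative that needs no ergodicity. It discretizes the diffusion of Föllmer (1985),
$$dX_t=b(X_t,t)\,dt+dB_t,\qquad X_0=0,\quad t\in[0,1],\tag{1.1}$$
whose endpoint has law $\mu$. The drift $b$ is a ratio of Gaussian integrals, which they estimate by Monte Carlo. They suggest that SFS can be more efficient than the Langevin sampler and can escape the curse of dimensionality.

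Both suggestions depend on the cost of the drift. A natural test is whether some estimator of $b$ is cheap at least on the targets that Langevin algorithms already handle. We show that none is. Consider all targets with $\kappa$-smooth potential, log-Sobolev constant one and mean of norm at most $\sqrt p$, and measure the error of a drift by its time-integrated mean square. Our contributions are the following.

(i) For any fixed error, the optimal number of queries is $\kappa^{(1/4+o(1))p}$ as $p\to\infty$ and $\log\kappa/\log p\to\infty$; see Theorems 4.1 and 4.2. The lower bound exceeds $p^p$ already for $\kappa$ polynomial in $p$.

(ii) If $\kappa\le p$ exceeds a universal constant, error $p/400$ requires $p^{\kappa^{1/9}/5}$ queries. This holds on a family of targets that can be sampled exactly with one query; see Theorem 4.3.

(iii) For fixed $\kappa$ and $\delta>0$, error $\delta p$ is attainable with polynomially many queries, though not necessarily in polynomial time; see Theorem 4.4.

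Section 2 defines the problem and the estimator. Section 3 compares drift estimation with sampling. Section 4 states the theorems, Section 5 discusses earlier work, and Section 6 concludes. All proofs are in the Appendix.

We write $\gamma_v=N(0,v\mathbf I_p)$ and $\gamma=\gamma_1$, and identify measures with their densities. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. The vector $Z$ is standard Gaussian and independent of everything else. The letters $c,C$ denote positive universal constants. Throughout, $p\ge2$ and $\kappa\ge3$.

## 2 Estimating the Schrödinger–Föllmer drift

### 2.1 Background on the drift

With $g(x)=\exp(-V(x)+|x|^2/2)$, the drift is $b(x,t)=\nabla\log\mathbb E\,g(x+\sqrt{1-t}\,Z)$. Given its endpoint, the process (1.1) is a Brownian bridge. For $X\sim\mu$ put
$$Y_s=X+Z/\sqrt s,\qquad D_s(y)=\mathbb E[X\mid Y_s=y],\qquad \mathrm{mmse}(s)=\mathbb E|D_s(Y_s)-X|^2.$$
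If $s=t/(1-t)$, then $(X_1,X_t/t)$ has the law of $(X,Y_s)$, and
$$b(x,t)=\frac{D_s(x/t)-x}{1-t}.\tag{2.1}$$
The same formula turns a drift estimator $\hat b$ into an estimator $\hat D_s$. Since $ds=dt/(1-t)^2$, its risk is
$$\mathcal R(\hat b)=\int_0^1\mathbb E|\hat b(X_t,t)-b(X_t,t)|^2dt=\int_0^\infty\Big(\mathbb E|\hat D_s(Y_s)-X|^2-\mathrm{mmse}(s)\Big)ds.\tag{2.2}$$
This is the quantity that controls the sampling error through Girsanov's theorem. The last integral is unchanged when $X$ and $\hat D$ are rescaled together.

Let $\mu'$ be another law with finite second moment, and let $D'$ be its posterior mean. The mismatched estimation identity (Verdú, 2010) and the convexity of relative entropy give
$$\int_0^s\mathbb E|D'_u(Y_u)-D_u(Y_u)|^2du=2\,\mathrm{KL}(\mu*\gamma_{1/s}\,\|\,\mu'*\gamma_{1/s})\le sW_2^2(\mu,\mu').\tag{2.3}$$

### 2.2 Targets and queries

Let $\mathcal E(p,\kappa)$ be the class of $\mu\propto e^{-V}$, with $V\in C^2(\mathbb R^p)$, such that
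$$\|\nabla^2V(x)\|\le\kappa\quad\text{for all }x,\tag{A1}$$
$$\mathrm{Ent}_\mu(u^2)\le2\int|\nabla u|^2d\mu\quad\text{for all smooth }u,\tag{A2}$$
$$|\mathbb EX|\le\sqrt p.\tag{A3}$$
If (A2) holds with $2L$ in place of $2$, we say that $\mu$ has log-Sobolev constant at most $L$. Dividing $X$ by $\sqrt L$ restores (A2) and multiplies the Hessian by $L$. Thus $\kappa$ is a condition number.

A *query* returns $V$ and $\nabla V$ at a chosen point, where $V$ is defined up to an unknown additive constant. An estimator receives $(x,t)$, makes at most $T$ adaptive and possibly randomized queries, and returns $\hat b(x,t)$. Computation is free, and preprocessing queries count toward $T$. Let $\mathcal C(p,\kappa,\varepsilon)$ be the least positive integer $T$ for which some estimator has $\mathcal R(\hat b)\le\varepsilon$ on all of $\mathcal E(p,\kappa)$.

Our lower bounds also hold for *enriched queries*. In this model $e^{-V}$ integrates to one, and a query may instead request an independent exact sample from $\mu$.

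**Remark 2.1.** Given $X_t$, the earlier path is a Brownian bridge whose law does not involve $\mu$, so an estimator can simulate it. The model therefore covers estimators that carry particles or other memory along the path of (1.1), with $T$ queries in total.

### 2.3 A two-stage estimator

The derivative-free estimator of Huang et al. (2021) is
$$\tilde b_m(x,t)=\frac{\sum_{j=1}^mZ_j\,g(x+\sqrt{1-t}\,Z_j)}{\sqrt{1-t}\,\sum_{j=1}^mg(x+\sqrt{1-t}\,Z_j)},\qquad Z_j\overset{\text{iid}}\sim\gamma.\tag{2.4}$$
It becomes cheaper as $t\to1$. At early times a coarse histogram of $\mu$ is enough. The two costs meet at $1-t\approx\kappa^{-1/2}$.

**Algorithm 1.** Input: $(x,t)$ and $\varepsilon\in(0,1]$. With $C_0$ a large constant, set
$$B=\frac{p\log\kappa}{\varepsilon},\qquad R^2=C_0\,p\log\frac\kappa\varepsilon,\qquad \Delta^2=\frac{\varepsilon}{100\sqrt\kappa},\qquad \tau=\frac{\varepsilon}{16\kappa p}.$$

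1. If $t/(1-t)\le\sqrt\kappa$, take a $\Delta$-net $\mathcal N$ of the ball of radius $R$, with $|\mathcal N|\le(3R/\Delta)^p$. Draw $n=\lceil10|\mathcal N|/\varepsilon\rceil$ points with the sampler of Proposition 3.1, and round each to its nearest point of $\mathcal N$. If $n_a$ of them land at $a$, set $\hat\mu(a)=(n_a+1)/(n+|\mathcal N|)$. Return the drift (2.1) of $\hat\mu$.
2. If $t/(1-t)>\sqrt\kappa$ and $t\le1-\tau$, return (2.4) with $m=\lceil(1+\sqrt\kappa)^{p/2}B^{C_0p}\rceil$.
3. If $t>1-\tau$, return $0$.

## 3 Comparison with sampling via Langevin diffusion

Sampling from $\mathcal E(p,\kappa)$ is inexpensive. The following is a version, with a deterministic budget, of a result of Chen et al. (2022).

**Proposition 3.1.** *For $\eta\in(0,1)$, one can sample from any $\mu\in\mathcal E(p,\kappa)$ within total variation $\eta$ using $C\kappa p\log^2(\kappa p/\eta)$ queries.*

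By (2.1), the drift asks for more. We are handed a noisy copy of a sample that we did not draw, and we must denoise it. Condition (A2) need not pass to the posterior, so ergodicity gives no direct way to do this.

Both of our hard families contain a random map that is easy to evaluate and hard to invert. Sampling evaluates the map, while denoising inverts it. In the first family the map consists of many thin tubes that leave a common hub and end at random points. In the second it is a random polynomial.

## 4 Theoretical properties

### 4.1 The optimal exponent for large condition numbers

**Theorem 4.1.** *For $\varepsilon\in(0,1]$, Algorithm 1 has risk at most $\varepsilon$ on $\mathcal E(p,\kappa)$, and*
$$\mathcal C(p,\kappa,\varepsilon)\le\kappa^{p/4+1}\Big(\frac{p\log\kappa}{\varepsilon}\Big)^{Cp}.$$

**Theorem 4.2.** *Even with enriched queries,*
$$\mathcal C(p,\kappa,p/400)\ge\kappa^{(p-1)/4}(p\log\kappa)^{-Cp}.$$

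**Remark 4.1.** For fixed $\varepsilon>0$, the two theorems give
$$\frac{\log\mathcal C(p,\kappa,\varepsilon)}{p\log\kappa}\to\frac14\qquad\text{as }p\to\infty,\quad\frac{\log\kappa}{\log p}\to\infty.$$
If $\kappa$ is a sufficiently large fixed power of $p$, the drift needs at least $p^p$ queries, while sampling is polynomial by Proposition 3.1.

### 4.2 The threshold for polynomial complexity

**Theorem 4.3.** *There is a constant $\kappa_0$ such that, for $\kappa_0\le\kappa\le p$ and even with enriched queries,*
$$\mathcal C(p,\kappa,p/400)\ge p^{\kappa^{1/9}/5}.$$
*The bound holds on a subclass of $\mathcal E(p,\kappa)$ that can be sampled exactly with one ordinary query.*

**Theorem 4.4.** *For $\delta\in(0,1]$,*
$$\mathcal C(p,\kappa,\delta p)\le p^{(\kappa/\delta)^{C\kappa}}.$$

The classes $\mathcal E(p,\kappa)$ increase with $\kappa$, so these theorems have the following consequence.

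**Corollary 4.1.** *Fix $0<\delta\le1/400$ and a sequence $\kappa_p\ge3$. Then $\mathcal C(p,\kappa_p,\delta p)$ is bounded by a polynomial in $p$ if and only if $\sup_p\kappa_p<\infty$.*

**Remark 4.2.** The lower bounds concern the drift. They do not exclude a method that reaches the right terminal law along a different diffusion. The risk $\delta p$ in Theorem 4.4 is also weaker than what a total variation guarantee through Girsanov's theorem requires.

## 5 Related work

Jiao et al. (2021) removed the convexity condition from the analysis of SFS, and Wang and Zhang (2026) proved total variation bounds. Bounds for the Monte Carlo error in this line of work depend on regularity constants of $g$, such as its Lipschitz constant divided by its infimum. Conditions (A1)–(A3) do not control these constants.

Other drift estimators use inner Markov chains (Huang et al., 2024; Grenioux et al., 2024) or rejection sampling (He, Rojas and Tao, 2024). Theorems 4.2 and 4.3 apply to all such estimators. Positive sampling results are known when the score is Lipschitz at every noise level (He et al., 2025) or when $\log g$ is Lipschitz (arXiv:2612.35381). With only smoothness and a second moment bound, He and Zhang (2025) proved a sampling lower bound whose exponent is about $p/2$. That exponent should be compared with our $p/4$.

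The idea that denoising can be harder than sampling is not new. Ghio et al. (2024) used statistical physics to predict regimes in which Langevin dynamics succeeds and diffusions fail. Montanari and Vu (2025) obtained obstructions under a conjectured computational gap, and Gupta et al. (2024) used one-way functions to prove hardness of posterior sampling. We borrow the one-way principle from this work. Our bounds need no conjecture, hold under a log-Sobolev inequality, and come with upper bounds.

Two other lines of work use different oracles. Xun and Price (2026) count calls to a given score, and arXiv:2612.27425 studies learning scores from samples.

Among our tools, random polynomial encoders appear in Fyodorov (2019). Combining draws from a distribution with draws from a reference measure is a known device in sum estimation; see Beretta and Tětek (2021).

## 6 Conclusion

In the worst case, ergodicity is not enough to make the Schrödinger–Föllmer drift computable with polynomially many queries. For superpolynomial condition numbers the optimal exponent is $p/4$. For small fixed error per coordinate, the cost is polynomial exactly when the condition number is bounded.

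Two questions remain. The degree of the polynomial lies between a power of $\kappa$ and $\kappa^{O(\kappa)}$, and we have not determined it. We also do not know whether risk of order one can be reached with polynomially many queries when $\kappa$ is bounded.

## A Appendix

We use these standard facts from Bakry, Gentil and Ledoux (2014).

- A potential with Hessian at least $\mathbf I/L$ gives log-Sobolev constant at most $L$.
- The constant of a product is the largest constant of its factors. A $\Lambda$-Lipschitz map multiplies the constant by at most $\Lambda^2$.
- Condition (A2) implies the Poincaré inequality, Gaussian concentration and $W_2^2(\rho,\mu)\le2\mathrm{KL}(\rho\|\mu)$.
- Rothaus's inequality states that $\mathrm{Ent}_\mu((v+a)^2)\le\mathrm{Ent}_\mu(v^2)+2\int v^2d\mu$ for every constant $a$.

### A.1 A preliminary lemma

**Lemma A.1.** *For $\mu\in\mathcal E(p,\kappa)$ and $u\ge0$,*
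$$\mathbb E|X|^2\le2p,\qquad \mathbb P(|X|>\sqrt{2p}+u)\le e^{-u^2/2},$$
$$\mathrm{KL}(\gamma\|\mu)\le C\kappa^2p,\qquad \mathbb E|b(X_t,t)|^2\le4\kappa p.$$

*Proof.* The first two bounds follow from the Poincaré inequality, (A3) and concentration. Integration by parts gives $\mathbb E\nabla V(X)=0$ and $\mathbb E|\nabla V(X)|^2\le\kappa p$. Hence $|\nabla V(0)|\le\kappa\sqrt{2p}$, and (A2) yields $\mathrm{KL}(\gamma\|\mu)\le\frac12\mathbb E|\nabla V(Z)-Z|^2\le C\kappa^2p$. The last bound follows from $b(X_t,t)=\mathbb E[X_1-\nabla V(X_1)\mid X_t]$. ∎

### A.2 Proof of Proposition 3.1

Put $h=1/(2\kappa p)$. One step of the proximal sampler draws $y\sim N(x,h\mathbf I)$ and then draws a new $x$ with potential $U=V+|\cdot-y|^2/(2h)$. Under (A2), each step divides the relative entropy to $\mu$ by at least $(1+h)^2$ (Chen et al., 2022, Theorem 3). From the initial law $\gamma$, we thus reach total variation $\eta/2$ in $C\kappa p\log(\kappa p/\eta)$ steps.

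The Hessian of $U$ has eigenvalues between $\alpha=1/h-\kappa$ and $\beta=1/h+\kappa$. Run gradient descent from $y$ until $|\nabla U|^2\le\alpha$. Then use the quadratic lower bound for $U$ at that point as a rejection envelope. Each trial succeeds with probability at least $(\alpha/\beta)^{p/2}e^{-1/2}\ge c$.

The entropy bound and the transport inequality give $\mathbb E|\nabla V(y)|^2\le(\kappa p)^C$ at every step. By Markov's inequality, capping both inner loops at $C\log(\kappa p/\eta)$ iterations changes the run with probability at most $\eta/2$. ∎

### A.3 Proof of Theorem 4.1

*Stage 1.* Suppose first that the samples are exact. Let $\bar X$ be the rounding of $X$, with law $\bar\mu$. Lemma A.1 gives $\mathbb E|X-\bar X|^2\le4\Delta^2$. Since $\mathbb E(n_a+1)^{-1}\le1/((n+1)\bar\mu(a))$, Jensen's inequality gives
$$\mathbb E\,\mathrm{KL}(\bar\mu\|\hat\mu)\le\log\mathbb E\sum_a\frac{\bar\mu(a)^2}{\hat\mu(a)}\le\frac{|\mathcal N|}n.$$
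Apply the chain rule for relative entropy to the pair $(\bar X,Y_s)$. This yields
$$2\,\mathrm{KL}(\mu*\gamma_{1/s}\|\hat\mu*\gamma_{1/s})\le2\,\mathrm{KL}(\bar\mu\|\hat\mu)+s\,\mathbb E|X-\bar X|^2.$$
By (2.3) with $s=\sqrt\kappa$, the risk of this stage is at most $\varepsilon/5+\varepsilon/25\le\varepsilon/4$.

For every possible $\hat\mu$, (2.3) also bounds this risk by $\sqrt\kappa(2R^2+4p)$. So samples with total variation error $\eta=\varepsilon/(4n\sqrt\kappa(2R^2+4p))$ add at most $\varepsilon/4$. By Proposition 3.1, the stage uses at most $\kappa^{p/4+1}B^{Cp}$ queries.

*Stage 2.* Let $\zeta=(X_1-X_t)/\sqrt{1-t}$. It has the law of $\sqrt{1-t}\,X-\sqrt t\,Z$, so it satisfies the first two bounds of Lemma A.1. Given $X_t=x$, its density with respect to $\gamma$ is $w(z)\propto g(x+\sqrt{1-t}\,z)$, and its mean is $\bar\zeta=\sqrt{1-t}\,b(x,t)$.

The potential of $w\gamma$ has Hessian at most $\beta\mathbf I$, where $\beta=1+\sqrt\kappa$. Integrating the quadratic upper bound for this potential around any point shows that $w\gamma\le(\beta/2\pi)^{p/2}$. Hence $w(z)\le\beta^{p/2}e^{|z|^2/2}$.

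Put $\hat a=m^{-1}\sum_jw(Z_j)$ and $\hat\zeta=m^{-1}\sum_jZ_jw(Z_j)$, and let $E=|\hat a-1|+|\hat\zeta-\bar\zeta|$. As in Chatterjee and Diaconis (2018), truncate the summands, here at radius $\rho=\sqrt{C_0p\log B}$. For large $C_0$,
$$\mathbb EE\le2\Big(\frac{\beta^{p/2}e^{\rho^2/2}(1+\rho^2)}m\Big)^{1/2}+2\,\mathbb E\big[(1+|\zeta|)1_{|\zeta|>\rho}\big]\le B^{-C_0p/20}.$$
The ratio $\hat\zeta/\hat a$ is a convex combination of the $Z_j$, and
$$\hat\zeta/\hat a-\bar\zeta=(\hat\zeta-\bar\zeta)+(1-\hat a)\hat\zeta/\hat a.$$
Its error is therefore at most $(1+|\bar\zeta|+\max_j|Z_j|)\min(1,E)$. By Cauchy–Schwarz,
$$(1-t)\,\mathbb E|\tilde b_m(X_t,t)-b(X_t,t)|^2\le C(p+\log m)B^{-C_0p/40}.$$
Integration up to $1-\tau$ multiplies this bound by $\log(1/\tau)\le CB$. The result is at most $\varepsilon/4$ for large $C_0$. The stage uses $m\le\kappa^{p/4}B^{Cp}$ queries.

*Stage 3.* By Lemma A.1, the remaining risk is at most $4\kappa p\tau=\varepsilon/4$. ∎

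### A.4 Preliminary lemmas for Theorem 4.2

Fix a small constant $\theta\le0.01$, and then large constants $C_1,C_2,C_3$ in this order. Set
$$\ell=\lceil C_1p^2\log\kappa\rceil,\qquad S=\sqrt{2\ell},\qquad r=C_2\ell^2/\sqrt\kappa,$$
$$M=r^{-(p-1)/2},\qquad \sigma_0=M^{-1/p},\qquad N=\lfloor M(C_3p)^{-p}\rfloor.$$
It suffices to show that $T\le N/(100\ell)$ queries are not enough. We may assume $N\ge100\ell$, since otherwise the bound in the theorem is at most one. Then
$$\sigma_0\le1/(C_3p),\qquad r\le\sigma_0^2,\qquad S/r\le\sqrt\kappa,\qquad \log N\le p\log\kappa\le\ell.$$

Let $\xi$ have density proportional to $(1-|x|^2)_+^\ell$, and let $\nu_{a,v}$ be the law of $a+v\xi$. Write $[a,v;a',v']$ for the uniform mixture of these laws along the segment from $(a,v)$ to $(a',v')$. Draw $c_i,e_i,a_i$ independently from $\gamma$ for $i\le N$, and define
$$P_i=\frac\theta4\Big(\gamma+[0,S;c_i,r]+[c_i,r;e_i,r]+[e_i,r;a_i,r]\Big)+(1-\theta)\nu_{a_i,r},\qquad \mu=\frac1N\sum_{i=1}^NP_i.$$
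*Tube $i$* is the closed $r$-neighborhood of the broken line $c_ie_ia_i$. Call the instance *good* if all $3N$ points have norm at most $S$ and no point of $\mathbb R^p$ lies in $\ell$ tubes.

**Lemma A.2.** *The instance is good with probability at least $0.99$.*

*Proof.* The norm condition fails with probability at most $3Ne^{-\ell/4}$. For the other condition we use two facts. A Gaussian with covariance at least $v\mathbf I$ gives mass at most $(\rho/\sqrt v)^p$ to any ball of radius $\rho$. A segment of length at most $2S$ is covered within distance $r$ by at most $3S/r$ fixed convex combinations of its endpoints.

Fix a point $x$ and an index $i$. The probability that $|c_i|,|e_i|,|a_i|\le S$ and that their broken line passes within $2r$ of $x$ is therefore at most
$$q=(6S/r)(6r)^p=6^{p+1}S/M^2.$$
We have $Nq\le1/e$, so this happens for $\ell$ indices with probability at most $e^{-\ell}$. Finish with a union bound over an $r$-net of the ball of radius $2S$, which has at most $(6\sqrt\kappa)^p$ points. ∎

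**Lemma A.3.** *After a deterministic rescaling, every good instance belongs to $\mathcal E(p,\kappa)$.*

*Proof.* For $u\ge0$ we have $e^{-u}(1-u^2/\ell)\le(1-u/\ell)_+^\ell\le e^{-u}$. Since $\ell\ge2p^2$, it follows that
$$\nu_{0,S}\le2\gamma.\tag{A.1}$$

*Log-Sobolev constant.* The law of $\xi$ is $2\ell$-strongly log-concave. Each segment measure is a $3S$-Lipschitz image of the product of this law and the uniform law on $[0,1]$. So each of the five components of $P_i$ has log-Sobolev constant at most $C\ell$.

Let $u$ be smooth and bounded. By (A.1) and the Gaussian Poincaré inequality, $|\nu_{0,S}(u)-\gamma(u)|^2\le2\int|\nabla u|^2d\gamma$. Along each of the three segments, the point $a+v\xi$ moves at speed at most $2S$. Differentiating $\mathbb Eu(a+v\xi)$ along them shows that every component $\nu$ of $P_i$ satisfies
$$|\nu(u)-\gamma(u)|^2\le C\ell\int|\nabla u|^2dP_i.$$
Put $\bar u=u-\gamma(u)$. Adding the variances of the components and averaging over $i$ gives $\int\bar u^2d\mu\le C\ell\int|\nabla u|^2d\mu$.

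Every component has weight at least $\theta/(4N)$ in $\mu$. Splitting the entropy into parts within and between components therefore gives
$$\mathrm{Ent}_\mu(\bar u^2)\le C\ell\int|\nabla u|^2d\mu+\log\frac{4N}\theta\int\bar u^2d\mu.$$
By Rothaus's inequality, $\mu$ has log-Sobolev constant at most $C\ell^2$.

*Smoothness.* Outside the ball of radius $2S$, the density $\mu$ is a multiple of $\gamma$. Inside it, write
$$\mu=\frac\theta4\gamma+\int K_vh_{a,v}^\ell\,d\pi(a,v),\qquad h_{a,v}(x)=(1-|x-a|^2/v^2)_+,$$
where $\pi$ has mass at most one and $r\le v\le S$. By (A.1), $K_v\le2(2\pi)^{-p/2}(S/r)^p\le e^{C\ell}\mu(x)$ on this ball. Hölder's inequality gives
$$\int K_vh_{a,v}^{\ell-2}d\pi\le\mu^{1-2/\ell}\big(\sup_vK_v\big)^{2/\ell}\le C\mu.$$
Hence $|\nabla\mu|\le C(\ell/r)\mu$ and $\|\nabla^2\mu\|\le C(\ell/r)^2\mu$, so $\|\nabla^2\log\mu\|\le C\ell^2/r^2$.

Divide $X$ by a large constant multiple of $\ell$. Then (A2) and (A3) hold. The Hessian bound becomes $C\ell^4/r^2$, which is at most $\kappa$ for large $C_2$. ∎

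### A.5 Proof of Theorem 4.2

The risk is scale invariant, so we work with the unscaled instance. Fix an estimator with $T\le N/(100\ell)$ enriched queries. Fix $\sigma\in[\sigma_0/2,\sigma_0]$, and let the input be $Y=X+\sigma Z$. Probabilities include the choice of the instance.

*Step 1: the Bayes error is small.* Let $\lambda$ be a large constant. Estimate $X$ by the nearest $a_j$ if it lies within $\lambda\sigma\sqrt p$ of $Y$, and by $Y$ otherwise. The error never exceeds $\lambda\sigma\sqrt p+\sigma|Z|$. It is at most $r$ when all of the following hold:

- $X$ comes from some $\nu_{a_i,r}$;
- $r+\sigma|Z|\le\lambda\sigma\sqrt p$;
- no other $a_j$ lies within $2\lambda\sigma\sqrt p$ of $a_i$.

These fail with probabilities at most $\theta$, $e^{-c\lambda^2}$ and $N(2\lambda\sigma_0\sqrt p)^p\le2\lambda/C_3$, respectively. Choose $\lambda$, then $\theta$, then $C_3$. By Cauchy–Schwarz,
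$$\mathbb E\,\mathrm{mmse}(\sigma^{-2})\le r^2+C\lambda^2p\sigma^2\big(\theta+e^{-c\lambda^2}+2\lambda/C_3\big)^{1/2}\le p\sigma^2/400.\tag{A.2}$$

*Step 2: the estimator misses the relevant tube.* Condition on $X=a_I+r\xi$, with $I$ uniform, and put $W=a_I+\sigma Z$. Generate each requested sample by choosing an index $i$ uniformly and drawing from $P_i$. A run *touches* $i$ if it queries a point of tube $i$ or receives a sample with index $i$.

Consider a modified run with the same input and randomness. In it, the last three components of $P_I$ are erased from the density, without renormalizing, and samples with index $I$ are replaced by $0$. The real and modified runs agree until they touch $I$.

Let $\mathcal F$ be generated by $W,\xi,I,c_I$, the points with indices other than $I$, and the auxiliary randomness. The modified run is $\mathcal F$-measurable. Given $\mathcal F$, the points $e_I$ and $a_I$ are independent Gaussians with covariances $\mathbf I$ and $\sigma^2(1+\sigma^2)^{-1}\mathbf I$. Every fixed convex combination of them has covariance at least $\sigma^2\mathbf I/8$.

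We use the two facts from Lemma A.2. The probability that the instance is good and the modified run queries within $r$ of the segment $e_Ia_I$ is at most
$$T\,\frac{3S}r\Big(\frac{6r}\sigma\Big)^p\le\frac{3ST\,12^p}M\le0.01.$$

Next consider the event that the modified run queries within $r$ of the segment $c_Ie_I$ or receives a sample with index $I$. This event is determined by $\mathcal F$ and $e_I$. Its probability is unchanged if we keep $W$ and replace $a_I$ by an independent Gaussian.

After this replacement, $I$ is independent of the instance and of the real run. The event still implies that the real run touches $I$. On a good instance a run touches at most $\ell T$ indices. So the event has probability at most $\ell T/N+0.01\le0.02$.

*Step 3: conclusion.* The output of the modified run is $\mathcal F$-measurable. By Anderson's inequality, its squared distance to $X$ is below $p\sigma^2/100$ with probability at most
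$$\mathbb P(\chi^2_p\le p/50)\le(e/50)^{p/2}\le0.06.$$
Now remove the conditioning, which has probability $1-\theta$. With probability at least $1/2$, the instance is good and the real output has squared error at least $p\sigma^2/100$. Together with (A.2), this gives
$$\mathbb E\Big[1_{\rm good}\big(|\hat D_s(Y_s)-X|^2-\mathrm{mmse}(s)\big)\Big]\ge\frac p{400s},\qquad \sigma_0^{-2}\le s\le4\sigma_0^{-2}.$$
By (2.2), some good instance has risk at least $(p/400)\log4>p/400$. ∎

### A.6 Preliminary lemmas for Theorem 4.3

The notation of Sections A.4 and A.5 is no longer in force. Fix small constants $r,c_1$ and a large constant $C_1$, and then take $\kappa_0$ large. Set
$$k=\lfloor\kappa^{1/9}\rfloor,\qquad n=\Big\lfloor\frac p{C_1\log k}\Big\rfloor,\qquad d=p-n,$$
$$\Lambda=k\sqrt{d/n},\qquad \omega=\frac{c_1}{k\Lambda},\qquad \delta=c_1\omega.$$
Then $d\ge p/2$ and $\Lambda^2\le2C_1k^2\log k$. Since $p\ge k^9$, we can make $n\omega^2$ as large as we wish by increasing $\kappa_0$.

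Let $A$ be a $d\times n^k$ matrix with independent $N(0,1)$ entries, and put $G(u)=Au^{\otimes k}$. Call $A$ *good* if $\sup_{|u|=1}|G(u)|\le4\sqrt d$.

By the theorem of Banach (1938), a symmetric multilinear form on a Euclidean space has the same norm as its homogeneous polynomial. Hence the $j$th derivative of $G$ on the unit ball has norm at most $k^j\sup_{|u|=1}|G(u)|$. In particular, this supremum is at most twice the maximum over a $1/(2k)$-net of the sphere. So $A$ is good except with probability $(5k)^ne^{-d/2}\le e^{-d/4}$.

Choose fixed smooth functions $\chi_1,\chi_2$ with values in $[0,1]$. The first is $0$ on $[0,1/4]$ and $1$ on $[1/2,\infty)$. The second is $1$ on $[0,6]$ and $0$ on $[20,\infty)$, with $|\chi_2'|\le1/8$. Put
$$H(z)=\chi_1(|z|/\sqrt n)\,G(z/|z|),\qquad \chi(w)=\chi_2(|w|/\sqrt d).$$
For good $A$, the map $w\mapsto\chi(w)H(z)$ is $\frac12$-Lipschitz. Take independent standard Gaussians $z\in\mathbb R^n$ and $\xi\in\mathbb R^d$. Let $w$ be the unique solution of
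$$w-\chi(w)H(z)=r\xi,\tag{A.3}$$
and let $\mu$ be the law of $X=(\delta z,w)$.

**Lemma A.4.** *For good $A$, a deterministic rescaling of $\mu$ belongs to $\mathcal E(p,\kappa)$, and one ordinary query produces an exact sample. Each enriched query can be answered from $n+1$ products $Av$.*

*Proof.* We have $|H|\le4\sqrt d$, $\|\nabla H\|\le C\Lambda$ and $\|\nabla^2H\|\le C\Lambda^2/\sqrt d$. By (A.3), $X$ is a $C\Lambda$-Lipschitz function of $(z,\xi)$, and $|\mathbb EX|\le4\sqrt d$. So the log-Sobolev constant is at most $C\Lambda^2$.

By a change of variables, the normalized potential is, up to a constant that does not depend on $A$,
$$V(x,w)=\frac{|x|^2}{2\delta^2}+\frac{|w-\chi(w)H(x/\delta)|^2}{2r^2}-\log\big(1-\langle\nabla\chi(w),H(x/\delta)\rangle\big).$$
The argument of the logarithm lies in $[1/2,3/2]$. The function $\chi$ vanishes for $|w|\ge20\sqrt d$, and its $j$th derivative is $O(d^{-j/2})$ for $j\le3$. Differentiating twice gives $\|\nabla^2V\|\le C\Lambda^2/\delta^2$. After $X$ is divided by $C\Lambda$, conditions (A2) and (A3) hold, and the Hessian bound is
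$$C\Lambda^4/\delta^2\le Ck^8\log^3k\le\kappa.$$

Since $\nabla_wV(\delta z,0)=-H(z)/r^2$, one query reveals $H(z)$, and (A.3) then gives a sample. Conversely, a value and gradient of $V$, or a sample, can be computed from $G$ and its $n$ partial derivatives at one point. ∎

The next lemma shows that a small space of tensors captures almost none of $u^{\otimes k}$. The point is that the bound is quadratic in $\omega$. Lipschitz concentration alone would give a linear bound, which is too weak here.

**Lemma A.5.** *Let $\Pi$ be an orthogonal projection on $(\mathbb R^n)^{\otimes k}$ of rank at most $p^{k/4+1}$. For $u$ uniform on the unit sphere,*
$$\mathbb P\big(|\Pi u^{\otimes k}|>k^2\omega^2\big)\le2e^{-n\omega^2/4}.$$

*Proof.* Put $\phi(u)=u^{\otimes k}$. Bound the operator norm of the second moment matrix of $u^{\otimes(k-1)}$ by its Hilbert–Schmidt norm. With $u'$ an independent copy of $u$, this gives the bound
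$$\big(\mathbb E\langle u,u'\rangle^{2k-2}\big)^{1/2}\le(2k/n)^{(k-1)/2}\le p^{-(k-1)/3}.$$
For a unit tensor $v$ we have $\langle v,\partial_i\phi(u)\rangle=k\langle v_i,u^{\otimes(k-1)}\rangle$. Here the $v_i$ are the slices of the symmetrization of $v$, so $\sum_i|v_i|^2\le1$. Summing over an orthonormal basis of the range of $\Pi$ gives
$$\mathbb E\|\Pi\nabla\phi(u)\|_{\rm HS}^2\le k^2p^{k/4+1-(k-1)/3}\le\omega^4/2.$$
The last step uses $k\ge40$ and $2k^2/\omega^4\le p^2$.

Thus $K=\{u:\|\Pi\nabla\phi(u)\|\le\omega^2\}$ has measure at least $1/2$. By concentration on the sphere, $u$ lies within $\omega$ of some $u_0\in K$ except with probability $2e^{-n\omega^2/4}$. In that case Taylor's formula and the identity $k\phi(u_0)=\nabla\phi(u_0)u_0$ give
$$|\Pi\phi(u)|\le\omega^2/k+\omega^3+k(k-1)\omega^2/2\le k^2\omega^2.\qquad∎$$

### A.7 Proof of Theorem 4.3

Suppose the estimator makes $T\le p^{k/4}$ queries. By Lemma A.4, we may regard it as requesting $J\le p^{k/4+1}$ products $g_j=Av_j$, with adaptively chosen orthonormal $v_j$. This rule is defined for all $A$ if undefined oracle answers are set to zero.

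Fix $\sigma\in[1/2,1]$ and put $u=z/|z|$. For good $A$, the vector $X$ equals $X^\circ=(\delta z,G(u)+r\xi)$ whenever $|z|\ge\sqrt n/2$ and $|\xi|\le2\sqrt d$. This fails with probability at most $e^{-cn}$. We analyze the input $(Y',Y'')=X^\circ+\sigma Z$.

*Step 1: the Bayes error is small.* Fix a good $A$. Take an $r/k$-net of the sphere with at most $(3k/r)^n$ points. Let $\hat u$ minimize $|Y''-G(\cdot)|$ over the net, and let $u_0$ be the net point nearest to $u$. Then $|G(u_0)-G(u)|\le4r\sqrt d$.

The noise $\zeta=Y''-G(u)$ is Gaussian with covariance at most $2\mathbf I$ and is independent of $u$. Comparing the residuals at $\hat u$ and $u_0$ gives
$$|G(\hat u)-G(u_0)|\le8r\sqrt d+2\max_e|\langle\zeta,e\rangle|,$$
where $e$ ranges over at most $(3k/r)^n$ unit vectors that do not depend on $\zeta$. So $(0,G(\hat u))$ estimates $X^\circ$ with mean squared error at most
$$\delta^2n+Cr^2d+Cn\log(3k/r)\le d/100.$$
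The event $X\ne X^\circ$ adds at most $Cde^{-cn}$. Hence $\mathrm{mmse}(\sigma^{-2})\le d/50$.

*Step 2: the queries capture little of $u^{\otimes k}$.* Now let $A$ be random. Put
$$\alpha_j=\langle v_j,u^{\otimes k}\rangle,\qquad \eta_j=\sum_{i\le j}\alpha_i^2,\qquad \eta_*=k^4\omega^4\le\tfrac12,\qquad \beta=1+r^2+\sigma^2.$$
Let $E=\{\eta_J>\eta_*\}$. Stop the experiment just before answering the first query with $\eta_j>\eta_*$, if there is one. The event $E$ is determined by $z$, the input, the estimator's randomness and the answers received. Let $\mathbb P$ be the law of these variables.

Define $\mathbb P_0$ in the same way, but with $Y'\sim N(0,\sigma^2\mathbf I)$, $Y''\sim N(0,\beta\mathbf I)$, $z$ and $A$ all independent. In that experiment the $v_j$ are independent of $u$. Lemma A.5 gives $\mathbb P_0(E)\le2e^{-n\omega^2/4}$.

Condition on $z$ and on everything observed before the $j$th answer. Under $\mathbb P_0$, the answer $g_j$ is standard Gaussian. Under $\mathbb P$, Gaussian conditioning shows that it has law
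$$N\Big(\alpha_jM_{j-1},\ \Big(1-\frac{\alpha_j^2}{\beta-\eta_{j-1}}\Big)\mathbf I\Big),\qquad M_j=\frac{Y''-\sum_{i\le j}\alpha_ig_i}{\beta-\eta_j}.$$
Adaptivity does not affect this formula, since $v_j$ is a function of earlier observations.

The formula shows that $M_j$ is a martingale up to the stopping time. There $\beta-\eta_j\ge3/4$, so its increments have conditional second moment at most $2d\alpha_j^2$. Since $\mathbb E|M_0|^2\le d$, Doob's inequality gives $\mathbb E\max_j|M_j|^2\le8d$. The chain rule, with the sum taken over answered queries, now gives
$$\mathrm{KL}(\mathbb P\|\mathbb P_0)\le\frac{n\delta^2}{2\sigma^2}+C\,\mathbb E\sum_j\alpha_j^2\big(d+|M_{j-1}|^2\big)\le2n\delta^2+Cd\eta_*\le Cc_1^2n\omega^2.$$
Here $C$ does not depend on $c_1$. By data processing, for small $c_1$ and large $n\omega^2$,
$$\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log2}{\log(1/\mathbb P_0(E))}\le0.1.$$

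*Step 3: conclusion.* Condition on $z$, the input, the estimator's randomness and all answers. Outside $E$, the vector $G(u)+r\xi$ is Gaussian with covariance
$$\big((1-\eta_J+r^2)^{-1}+\sigma^{-2}\big)^{-1}\mathbf I\succeq\mathbf I/6.$$
So the estimator's squared error is at least $d/12$, except with conditional probability $e^{-cd}$. With probability at least $1/2$ this happens, $A$ is good and $X=X^\circ$. By Step 1,
$$\mathbb E\Big[1_{\rm good}\big(|\hat D_s(Y_s)-X|^2-\mathrm{mmse}(s)\big)\Big]\ge\frac d{24}-\frac d{50}\ge\frac p{100},\qquad1\le s\le4.$$
By (2.2), some good $A$ has risk greater than $p/400$. Finally, $k/4\ge\kappa^{1/9}/5$. ∎

### A.8 Proof of Theorem 4.4

Here $\delta$ is the parameter in the theorem, and $\alpha=\delta/(100\kappa)$. We build a small Wasserstein net for the class and then learn from samples.

*Step 1: a net.* Consider the unadjusted Langevin algorithm with step $h\le1/(4\kappa^2)$. Under (A1) and (A2), its laws $\rho_j$ satisfy
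$$\mathrm{KL}(\rho_j\|\mu)\le e^{-hj}\,\mathrm{KL}(\rho_0\|\mu)+8hp\kappa^2$$
(Vempala and Wibisono, 2019, Theorem 1). Take $\rho_0=\gamma$, $h=\alpha^2/(32\kappa^2)$ and $j=\lceil Ch^{-1}\log(\kappa/\delta)\rceil$. Lemma A.1 and the transport inequality give $W_2(\rho_j,\mu)\le\alpha\sqrt p$.

The $j$th iterate is a function $F$ of $d=(j+1)p$ standard Gaussian variables. Its Lipschitz constant is at most
$$\Lambda=\sqrt{j+1}\,e^{\kappa hj}\le(\kappa/\delta)^{C\kappa}.$$
Let $F_J$ be its Hermite expansion truncated at degree $J=\lceil\Lambda^2/\alpha^2\rceil$. The Jacobian of $F$ has rank at most $p$, so
$$\mathbb E|F-F_J|^2\le J^{-1}\mathbb E\|\nabla F\|_{\rm HS}^2\le p\Lambda^2/J\le\alpha^2p.$$

The map $F_J$ lies in the $L^2$ ball of radius $3\sqrt p$ in a fixed space of dimension at most $p(d+1)^J$. Take an $\alpha\sqrt p$-net of this ball, and let $\mathcal M$ be the list of laws of its members. Every $\mu\in\mathcal E(p,\kappa)$ is within $W_2$ distance $3\alpha\sqrt p$ of some $\mu'\in\mathcal M$, and
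$$\log|\mathcal M|\le p(d+1)^J\log(9/\alpha)\le p^{(\kappa/\delta)^{C\kappa}}.$$

*Step 2: learning the drift.* Put $s=16\kappa/\delta$ and $\nu=\mu*\gamma_{1/s}$. Suppose first that we have $n$ exact samples from $\nu$. We use the averaged Bayes estimator of Yang and Barron (1999).

Give $\mathcal M$ the uniform prior, with each member observed after convolution with $\gamma_{1/s}$. Let $\hat\mu_i$ be the posterior mixture after $i$ observations, and let $\hat\mu=n^{-1}\sum_{i=0}^{n-1}\hat\mu_i$. The prior mixture of the $n$-fold product laws dominates $(\mu'*\gamma_{1/s})^{\otimes n}/|\mathcal M|$. Convexity and the chain rule therefore give
$$\mathbb E\,\mathrm{KL}(\nu\|\hat\mu*\gamma_{1/s})\le\mathrm{KL}(\nu\|\mu'*\gamma_{1/s})+\frac{\log|\mathcal M|}n.$$

Return the drift of $\hat\mu$ when $t\le1-1/s$, and return zero afterwards. Take $n=\lceil8\log|\mathcal M|/\delta\rceil$. By (2.3) and Lemma A.1, the risk is at most
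$$9s\alpha^2p+\frac{2\log|\mathcal M|}n+\frac{4\kappa p}s\le\frac34\delta p.$$

Every possible $\hat\mu$ has second moment at most $9p$, so (2.3) bounds its risk by $Csp$. We may therefore replace the exact samples by outputs of Proposition 3.1 with $\eta=c\delta/(ns)$, adding the Gaussian noise ourselves. This increases the risk by at most $\delta p/4$. The total number of queries is at most $p^{(\kappa/\delta)^{C\kappa}}$. ∎
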